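# Can PAC Learning Algorithms Tolerate Attribute Noise and Classification Noise Together?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distribution-free PAC learning when every attribute is flipped with one unknown probability $\nu$ and the label is flipped with another, $\eta$. The learner knows only upper bounds $\nu_b,\eta_b<1/2$. Monomials remain learnable in polynomial time, and so do $k$-DNF formulas if either rate is revealed. Our main result is that $k$-DNF does not survive when both rates are unknown. For any fixed positive bounds, however small, learning 12-DNF over $n$ variables to error $1/2-n^{-1/120}$ takes more than $2^{n^{1/120}}$ examples for all large $n$, whatever the running time or form of hypothesis. We also determine what unlimited data can achieve. For each fixed $k\ge2$, the tolerable value of $\min(\nu_b,\eta_b)$ for learning $k$-DNF to error $\epsilon$ is $\Theta(\sqrt\epsilon)$.

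## 1 Introduction

A process that records the attributes of an object unreliably may well record its class unreliably too. The mildest models of these two faults are uniform random attribute noise and random classification noise. Each is described by a single number, and each can be overcome at any rate below $1/2$ when the target is a $k$-DNF formula [1, 11].

Goldman and Sloan [7] showed that monomials can be learned without knowing the attribute noise rate. They asked whether the same holds for $k$-DNF, and they remarked that their results could readily be combined with those on classification noise. Together these suggest a natural strengthening of their theorem: an algorithm for $k$-DNF that tolerates both kinds of noise and is told neither rate.

We show that no efficient algorithm of this kind exists for $k\ge12$. We construct two learning problems whose noisy examples are exponentially close in distribution, although their targets give opposite labels to almost all the same instances. The construction works near any fixed attribute noise rate in $(0,1/2)$, and it needs a classification noise rate of only $n^{-1/7}$. The obstacle is the pair of unknown rates: revealing either one makes learning possible in polynomial time.

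Two further results locate this lower bound. For monomials we give a polynomial-time algorithm that needs neither rate, so the remark of Goldman and Sloan is correct for the class they studied. For $k$-DNF with unlimited data, we show that the best achievable error is of order $\min(\nu_b,\eta_b)^2$. Thus, at small noise rates, the information needed to learn well is present but takes exponentially many examples (in a power of $n$) to extract.

## 2 The Learning Model

We use Valiant's PAC model [14]. There is an unknown distribution $\mathbf D$ on $\{0,1\}^n$ and an unknown target $c$ from a known class. With probability at least $1-\delta$, the learner must output a hypothesis $h$ whose *error* $\Pr_{x\sim\mathbf D}[h(x)\ne c(x)]$ is at most $\epsilon$. As in [7], error is measured on noise-free instances. Our lower bounds allow $h$ to be any function.

A *monomial*, or *term*, is a conjunction of literals. A *$k$-DNF* is a disjunction of terms with at most $k$ literals each, where $k$ is a constant. We write $|x|$ for the number of ones in $x$, and $\mathbf 1_x$ for the unit mass at $x$.

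## 3 A Model for Combined Noise

The oracle draws $(x,c(x))$, flips each attribute with probability $\nu$, and flips the label with probability $\eta$, all independently. The learner is given $\nu_b,\eta_b\in(0,1/2)$ and must succeed for all $\nu\le\nu_b$ and $\eta\le\eta_b$.

Let $P$ and $Q$ be the restrictions of $\mathbf D$ to the positive and negative instances. We call the target, the distribution and the two rates a *setting*. Let $T_t$ be the operator on measures that flips each bit with probability $t$. The *observed law* of a setting is the pair of measures
$$\big(T_\nu((1-\eta)P+\eta Q),\ T_\nu((1-\eta)Q+\eta P)\big).\tag{1}$$
We have $T_\nu T_t=T_{\nu+t-2\nu t}$. On $m$ bits,
$$T_t=(1+\theta)^{-m}K,\qquad\text{where }\theta=\frac t{1-t}\text{ and }K(x,x')=\theta^{\mathrm{dist}(x,x')}.$$

The following transformation trades attribute noise for classification noise. Given $t$ and $s\in(0,1)$, define the *partner* of a pair $(P,Q)$ of signed measures by
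$$P'=\frac{T_t(P-sQ)}{1-s},\qquad Q'=\frac{T_t(Q-sP)}{1-s}.$$

**Lemma 1** *For pairs on $\{0,1\}^m$:*

1. *$P'+Q'=T_t(P+Q)$.*
2. *Expression (1) is the same for $(P,Q)$ at rates $(\nu+t-2\nu t,\,0)$ as for $(P',Q')$ at rates $(\nu,\,s/(1+s))$.*
3. *For any second pair $(P_*,Q_*)$,*
$$\sum_x(-1)^{|x|}(P_*'Q'-Q_*'P')(x)=(1-2t)^m\,\frac{1+s}{1-s}\sum_x(-1)^{|x|}(P_*Q-Q_*P)(x).$$

**Proof:** Part 1 is immediate. Part 2 follows from $P'+sQ'=(1+s)T_tP$ and the symmetric identity. For part 3, let $\chi$ be the diagonal matrix with entries $(-1)^{|x|}$. A one-bit calculation gives $T_t\chi T_t=(1-2t)^m\chi$. Now use
$$(P_*-sQ_*)(Q-sP)-(Q_*-sP_*)(P-sQ)=(1-s^2)(P_*Q-Q_*P).\qquad\square$$

## 4 Review of Earlier Work

Angluin and Laird [1] handle classification noise of unknown rate, and Shackelford and Volper [11] learn $k$-DNF under attribute noise of known rate. Decatur and Gennaro [6] allow known rates that vary between attributes. Bshouty, Jackson and Tamon [3] and Arpe [2] treat both kinds of noise together, under restrictions on the instance distribution.

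The closest lower bound is that of Goldman and Sloan [7]. They show that if each attribute has its *own* unknown rate, bounded by $\nu_b$, then error $\nu_b/2$ can be forced. Cheraghchi et al. [4] prove lower bounds for list learning in that model. Both arguments place the noise on different attributes in different settings, which cannot be done when all attributes share one rate.

Like [7], we use the method of induced distributions of Kearns and Li [8]. Lemma 3 adapts ideas from lower bounds for population recovery [5, 9], and its interpolation nodes, placed at the squares, follow Špalek [13]. Table 1 collects the results.

| Information and resources | Monomials | $k$-DNF |
|---|---|---|
| One rate known, polynomial time | all bounds below $1/2$ | all bounds below $1/2$ [§5] |
| Neither known, polynomially many examples | all bounds below $1/2$ [§5] | no fixed positive bounds, for $k\ge12$ and fixed $\epsilon<1/2$ [§6] |
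| Neither known, unlimited examples | all bounds below $1/2$ | $\min(\nu_b,\eta_b)=\Theta(\sqrt\epsilon)$, for $k\ge2$ [§7] |

Table 1: Tolerable noise bounds under combined noise.

## 5 Learning Monomials From Doubly Noisy Data

Our algorithm tries every pair of rates and discards a pair if undoing the noise produces negative probabilities. Wrong pairs can survive, but we show that they never propose a harmful literal.

Put $g=(1-2\nu_b)(1-2\eta_b)$. Let $Y=\pm1$ be the true label. Let $X_\ell=1$ if literal $\ell$ is on in the true instance, and $X_\ell=-1$ otherwise. For a guess $(\nu',\eta')\in[0,\nu_b]\times[0,\eta_b]$, put
$$a=\frac{1-2\nu}{1-2\nu'},\qquad b=\frac{1-2\eta}{1-2\eta'}.$$
Both lie in $[g,1/g]$. For literals $\ell,m$ on different variables, define
$$\begin{aligned}u_\ell&=\mathbb E[1-aX_\ell],& u_{\ell m}&=\mathbb E[(1-aX_\ell)(1-aX_m)],\\ p_\ell&=\mathbb E[(1+bY)(1-aX_\ell)],& p_{\ell m}&=\mathbb E[(1+bY)(1-aX_\ell)(1-aX_m)].\end{aligned}\tag{2}$$
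Dividing the observed attributes by $1-2\nu'$ and the observed label by $1-2\eta'$ gives unbiased estimates of these quantities.

**Theorem 1** *Monomials can be PAC learned under combined noise, with both rates unknown, in time polynomial in $n$, $1/\epsilon$, $1/g$ and $\log(1/\delta)$.*

> Let $\beta=g\epsilon/(8n)$ and $\xi=\beta^{C}$, for a large constant $C$. Make all estimates to within $\xi$.
>
> 1. If every observed literal has estimated covariance below $g\epsilon/n$ with the observed label, output the majority label and halt.
> 2. For each guess on a grid of mesh $\xi g/100$, estimate the quantities (2). Discard the guess if any estimate is below $-2\xi$.
> 3. Let each remaining guess *select* the literals with $\hat p_\ell\le2\xi$ and $\hat u_\ell\ge\beta$.
> 4. Output the conjunction of all selected literals.

Figure 1: An algorithm for monomials with both noise rates unknown.

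**Proof:** We use the algorithm in Figure 1 and assume $\epsilon\le1/4$. By Hoeffding's inequality, polynomially many examples make all estimates accurate with probability $1-\delta$.

Let $p_+$ and $p_-$ be the probabilities of the true labels. Every literal has $\mathrm{Cov}(X_\ell,Y)\le4p_+p_-$, and a target literal $m$ has $\mathrm{Cov}(X_m,Y)=4p_+\Pr[m\text{ off}]$. If the target is not constant, fix a target literal $m$ with $\Pr[m\text{ off}]\ge p_-/n$. Noise multiplies these covariances by a factor in $[g,1]$. Hence, if step 1 halts, then $\min(p_+,p_-)<\epsilon$ and the output is good. Otherwise $p_+,p_-\ge\beta$, which we now assume.

At $a=b=1$ all the quantities (2) are nonnegative, with $u_\ell=2\Pr[\ell\text{ off}]$ and $p_\ell=4\Pr[Y=1,\ \ell\text{ off}]$. The guess nearest the truth therefore survives, and it selects every target literal that is off with probability at least $\beta$. So false positives have probability at most $n\beta$.

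To bound false negatives, suppose that some surviving guess selects $\ell$. We show that $\Pr[Y=1,\ \ell\text{ off}]\le\epsilon/(4n)$. This is clear if $\ell=m$. The case $\ell=\bar m$ cannot occur. Indeed, $1+b\mathbb EY=(p_m+p_{\bar m})/2\ge-3\xi$, so selecting $\bar m$ would give
$$p_{\bar m}=(1+b\mathbb EY)u_{\bar m}+ab\,\mathrm{Cov}(X_m,Y)\ge-6\xi/g+4g\beta^2/n>3\xi.$$

Suppose then that $\ell$ and $m$ are on different variables. We have $|p_\ell|\le3\xi$. Since $p_{\ell m}+p_{\ell\bar m}=2p_\ell$, we also have $|p_{\ell m}|\le9\xi$. Put
$$V=\mathbb E[(1-aX_\ell)(1-X_m)]=(1-1/a)u_\ell+u_{\ell m}/a.$$
Because $Y=-1$ whenever $m$ is off,
$$|(1-b)V|=|(1-1/a)p_\ell+p_{\ell m}/a|\le12\xi/g.$$
Using the first expression for $V$ if $a\le1$, and the second if $a>1$, gives
$$V\ge|1-a|\,g\beta/(2n)-3\xi/g.$$
Call a quantity *small* if its magnitude is at most $\sqrt\xi$ times a fixed polynomial in $1/\beta$. The last two inequalities show that $1-a$ or $1-b$ is small. In fact both are. Up to small errors:

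- If $1-b$ is small, then $p_\ell\ge2(1-a)p_+$ and $p_m=2(1-a)p_+$.
- If $1-a$ is small, then $p_\ell\ge(1-b)u_\ell$ and $p_m=2(1-b)\Pr[m\text{ off}]$.

In either case, $p_\ell\le3\xi$ and $p_m\ge-3\xi$ bound the other difference on both sides. Thus $4\Pr[Y=1,\ \ell\text{ off}]$ differs from $p_\ell$ by a small amount, and it is at most $\epsilon/n$ when $C$ is large. Summing over the $2n$ literals completes the proof. $\square$

The next statement shows that our lower bound requires both rates to be unknown. It uses the minimum-frequency idea of [1, 7] (see also [10]) with the algorithm of [11], and we include it only for comparison.

**Proposition 1** *If either rate is known, then $k$-DNF can be PAC learned under combined noise in time polynomial in $n$, $1/\epsilon$, $1/g$ and $\log(1/\delta)$.*

**Proof:** Let $M$ be the number of satisfiable terms of width at most $k$. Given both rates to inverse polynomial accuracy, we can invert the noise on $k$ variables and estimate $Q(\tau)$ for each term $\tau$. We then output the disjunction of the terms whose estimate is at most $\epsilon/(2M)$. It remains to find the missing rate.

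A nearly constant target can be detected directly if $\eta$ is known. If $\nu$ is known, we use step 1 of Figure 1 with noise-corrected terms in place of literals and $M$ in place of $n$. So assume that $p_+,p_-\ge\beta$ for an inverse polynomial $\beta$.

If $\nu$ is known, we can estimate the probability of observing label 0 given that the true instance satisfies $\tau$, for every $\tau$ of mass at least about $\beta/(2M)$. This probability is always at least $\eta$, with equality for the heaviest target term. We take the minimum.

If $\eta$ is known, we can estimate $(T_{\nu'}^{-1}T_\nu Q)(\tau)$ to within $\xi$. For $\nu'\le\nu$ this is at least $(\nu-\nu')^k\beta$, and for $\nu'=\nu$ it vanishes on target terms. On a fine grid, the first $\nu'$ at which some estimate is at most $2\xi$ is therefore within $(3\xi/\beta)^{1/k}$ of $\nu$. $\square$

## 6 Combined Noise and $k$-DNF

We now prove the main result.

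**Theorem 2** *Fix $\nu_0\in(0,1/2)$. For all large $n$ there are two settings on $n$ variables with 12-DNF targets, attribute noise rates in $[\nu_0,\nu_0+n^{-1/7}]$, and classification noise rates in $[0,n^{-1/7}]$, for which the following holds. Any learner that draws at most $2^{n^{1/120}}$ examples has, in one of the two settings, error greater than $1/2-n^{-1/120}$ with probability at least $1/3$.*

Taking $\nu_0=\nu_b/2$ gives the lower bound for any fixed positive $\nu_b$ and $\eta_b$.

An instance has three parts $(x,y,z)$. The *core* $x$ has five bits. Each of the *blocks* $y$ and $z$ consists of $N$ groups of seven bits. Let $F$ be the 7-DNF stating that some group of a block is all ones. The two targets are
$$c=[\,|x|\in B\,]\wedge F(z),\qquad c'=[\,|x|\in A\,]\wedge F(y),$$
where $B=\{0,1,3,5\}$ and $A=\{0,3,4,5\}$. Both are 12-DNF formulas.

Almost all of the weight will be on instances with $x=1^5$ and $F(y)\ne F(z)$, where the targets disagree. The remaining weight conceals which block determines the label. By Lemma 1, we need a pair consistent with $c$ whose partner is consistent with $c'$, up to changes that the noise $T_{\nu_0}$ erases. We treat the core first and then the blocks.

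### 6.1 The core

Measures in this subsection are symmetric, and $P(w)$ denotes the mass of one point of weight $w$.

**Lemma 2** *For all small $\theta=t/(1-t)>0$ there are $s=(3+O(\theta))\theta$ and four pairs $S_j=(P_j,Q_j)$ on $\{0,1\}^5$, for $0\le j\le3$, with the following properties. All entries of the pairs and their partners are nonnegative and $O(1)$, and:*

- *(a) Every $P_j$ vanishes off $B$, and every $P_j'$ vanishes off $A$.*
- *(b) For $j\ge1$, the entries of $P_j$ on $B$, of $Q_j$ off $B$, and of $P_j'$ on $A$ are $\Omega(\theta^2)$.*
- *(c) $Q_2$ and $Q_3$ vanish on $B$, while $Q_1'$ and $Q_3'$ vanish on $A$. Also $Q_1(5)=Q_2'(5)=\theta^3$.*
- *(d) Each of $P_0,Q_0,P_0',Q_0'$ equals $\mathbf 1_{1^5}+O(\theta)$, and $Q_0$ vanishes at weights $0$, $1$ and $3$.*

**Proof:** On symmetric measures, $K$ acts by a $6\times6$ matrix of polynomials in $\theta$. Up to a factor $1+O(\theta^2)$, its $(w,v)$ entry is $\binom wv\theta^{w-v}$ for $v\le w$ and $\binom{5-w}{v-w}\theta^{v-w}$ for $v\ge w$.

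Write $s=r\theta$. Call a pair *pure* if $P$ vanishes off $B$ and $Q$ vanishes on $B$. Give pure pairs the coordinates $(a_0,\dots,a_5)$ defined by
$$P(0)=\theta a_0,\quad P(1)=\theta^2a_1,\quad Q(2)=a_2,\quad P(3)=a_3,\quad Q(4)=\theta^2a_4,\quad P(5)=\theta^2a_5.$$
For any pair, take $K(Q-sP)(w)$ for $w\in A$ and $K(P-sQ)(w)$ for $w\notin A$. Divide these six numbers, in order of $w$, by $\theta^2,\theta^2,\theta,\theta,\theta^2,\theta^3$, and call the result the *residual*. It is zero exactly when $Q'$ vanishes on $A$ and $P'$ vanishes off $A$.

*Construction of $S_3$.* The residual of a pure pair is $G(\theta,r)a$, where $G$ is a matrix of polynomials. At $\theta=0$ its six entries are
$$\begin{gathered}10a_2-ra_0,\qquad a_0+a_1+6a_3-4ra_2,\qquad 3a_3-ra_2,\\ 3a_2-ra_3,\qquad 6a_2+a_4-4ra_3,\qquad 10a_2+5a_4-r(10a_3+a_5).\end{gathered}$$
So $\det G(0,r)=\pm r^2(r^2-9)$. At the simple root $r=3$, the kernel is spanned by the positive vector
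$$(10/3,\ 8/3,\ 1,\ 1,\ 6,\ 10/3).$$
By the implicit function theorem, for small $\theta$ there is $r=3+O(\theta)$ at which $G$ has rank five and a kernel vector within $O(\theta)$ of this one. Fix this $r$, and let $S_3$ be the corresponding pure pair. By Lemma 1(1), its partner is nonnegative, with $P_3'(0)=\Theta(\theta)$ and $P_3'(5)=\Theta(\theta^2)$.

The expression
$$\Lambda=\sum_x(-1)^{|x|}(P_3'Q'-Q_3'P')(x)$$
is a nonzero linear function of the residual of $(P,Q)$. By Lemma 1(3) it vanishes for pure pairs. As $G$ has rank five, every residual with $\Lambda=0$ is the residual of a pure pair. Some $5\times5$ minor of $G$ stays bounded away from zero, so a residual of size $O(1)$ is attained with coordinates of size $O(1)$. By adding a constant multiple of $S_3$, we can also make every coordinate at least 1.

*Construction of $S_1$.* Start with the pair whose only nonzero entries are
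$$Q(5)=\theta^3,\qquad Q(0)=\theta^3P_3(5)/P_3(0)=O(\theta^4).$$
Its residual is $O(1)$. Since weights 0 and 5 have opposite parity, Lemma 1(3) gives $\Lambda=0$. Add a pure pair, with coordinates between 1 and $O(1)$, that cancels this residual. The sum is $S_1$.

*Construction of $S_2$.* Prescribe
$$Q'(5)=\theta^3,\qquad Q'(0)=\theta^3P_3'(5)/P_3'(0)=O(\theta^4),$$
together with $Q'(3)=Q'(4)=P'(1)=P'(2)=0$. This residual is $O(1)$ and has $\Lambda=0$. Let $S_2$ be a pure pair that attains it, with coordinates between 1 and $O(1)$.

For $j\ge1$ we have $P_j'+Q_j'=T_t(P_j+Q_j)=\Omega(\theta^2)$ everywhere, while $0\le Q_j'\le O(\theta^3)$ on $A$. This gives nonnegativity of the partners and properties (a)–(c) for these three pairs.

*Construction of $S_0$.* Put $P_0(5)=Q_0(5)=1$, $P_0(1)=\theta^4b_1$ and $Q_0(2)=\theta^2b_2$, with all other entries zero. Divide the equations $K(P_0-sQ_0)(w)=0$ for $w=1,2$ by $\theta^4$ and $\theta^3$ respectively. As $\theta\to0$ they tend to
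$$1+b_1-12b_2=0,\qquad 1-3b_2=0.$$
So they have a solution with $b_1\to3$ and $b_2\to1/3$.

It remains to check that the partner is nonnegative. At weights 1 and 2 this follows from Lemma 1(1). At weights $w=3,4,5$, both $P_0'$ and $Q_0'$ equal $\theta^{5-w}(1+O(\theta))$. At weight 0 we have $P_0'=(1+15-10+o(1))\theta^5$ and $Q_0'=(10/3+o(1))\theta^4$. $\square$

### 6.2 The blocks

Let $d$ be a large integer, and set
$$N=d^{119},\qquad\theta=d^{-18},\qquad q_*=d/N=d^{-118},\qquad\omega=d^{-62}.$$
For signed measures, write $U\approx V$ if $\|T_{\nu_0}(U-V)\|_1\le2^{-\Omega(d)}$.

For each *level* $i=0,\dots,d$ and each number $q$, define signed measures on a group and on a block by
$$\pi_i(q)=T_t^{\,i}\big((1-q)\mathbf 1_{0^7}+q\mathbf 1_{1^7}\big),\qquad M_i(q)=\pi_i(q)^{\otimes N}.$$
Thus $T_tM_i(q)=M_{i+1}(q)$. Write $T_t^{\,i}=T_{t_i}$ and $\theta_i=t_i/(1-t_i)\le2d\theta$, and put
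$$o_i=-\theta_i^7/(1-\theta_i^7).$$
Then $0=o_0\ge o_1\ge\dots\ge o_d\ge-q_*$, since $|o_d|=O(d^{-119})$.

The mass that $\pi_i(o_i)$ gives to a string $v$ is a positive multiple of $\theta_i^{|v|}-\theta_i^{14-|v|}$. This is nonnegative, and it is zero at $v=1^7$. We obtain three facts:

- $M_i(q)$ is a probability distribution for $o_i\le q\le1$.
- Under $M_i(o_i)$ we always have $F=0$.
- For $q_*\le q\le1$, the probability that $F=0$ under $M_i(q)$ is at most $(1-q/2)^N\le e^{-d/2}$.

Let $H_i=\sum_{j=1}^dj^{-2}M_i(j^2\omega)$. This nonnegative measure has mass at most 2, and its mass on $F=0$ is at most $2e^{-d/2}$. The next lemma says that a small multiple of $H_i$ can conceal a change from $F=0$ to $F=1$.

**Lemma 3** *There are $\gamma=O(\theta^3/d^2)$ and a function $\phi_0(q)=1+O(\gamma)$ on $[-q_*,q_*]$ such that $L_i(q)=M_i(q)/\phi_0(q)$ has the following property. For every level $i$ and all $q,\tilde q\in[-q_*,q_*]$, there is a signed measure $E$ with*
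$$L_i(q)\approx L_i(\tilde q)+E\qquad\text{and}\qquad|E|\le\gamma H_i\text{ pointwise}.$$
*Moreover, $\|T_{\nu_0}L_i(q)\|_1=O(1)$.*

**Proof:** Put $\mu_b=T_{\nu_0}\pi_i(b)$ for $b=0,1$. Every entry of $\mu_0$ is at least $\nu_0^7$. For complex $\zeta$, the Cauchy–Schwarz inequality gives
$$\|\mu_0+\zeta(\mu_1-\mu_0)\|_1^2\le1+|\zeta|^2\sum_v\frac{(\mu_1(v)-\mu_0(v))^2}{\mu_0(v)}\le1+|\zeta|^2\nu_0^{-7}.$$
Hence $\|T_{\nu_0}M_i(\zeta)\|_1\le\sqrt e$ whenever $|\zeta|\le R$, where $R=(\nu_0^7/N)^{1/2}$.

Let $\phi_0,\dots,\phi_d$ be the Lagrange basis for the nodes $j^2\omega$, $0\le j\le d$. Since $d^2\omega=d^{-60}=o(R)$, the nodes and $q$ all have modulus at most $R/5$. Hermite's remainder formula states that
$$M_i(q)-\sum_{j=0}^d\phi_j(q)M_i(j^2\omega)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=R}\ \prod_{j=0}^d\frac{q-j^2\omega}{\zeta-j^2\omega}\cdot\frac{M_i(\zeta)}{\zeta-q}\,\mathrm d\zeta.$$
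Each factor in the product has modulus at most $1/2$. After applying $T_{\nu_0}$, the remainder therefore has norm $O(2^{-d})$.

Put $u=q/\omega$, so that $|u|\le d^{-56}=\theta^3/d^2$. Then $\phi_0(q)=\prod_{j=1}^d(1-u/j^2)=1+O(|u|)$. For $j\ge1$,
$$|\phi_j(q)|\le\frac{|u|e^{2|u|}}{j^2}\prod_{\substack{1\le l\le d\\ l\ne j}}\frac{l^2}{|l^2-j^2|}=\frac{|u|e^{2|u|}}{j^2}\cdot\frac{2\,(d!)^2}{(d-j)!\,(d+j)!}=O(|u|/j^2).$$
Thus $L_i(q)\approx M_i(0)+E_q$, where $|E_q|\le O(\theta^3/d^2)H_i$. Take $E=E_q-E_{\tilde q}$. $\square$

### 6.3 The two settings

**Proof of Theorem 2:** Take the largest $d$ with $5+14d^{119}\le n$. Any unused attributes are uniformly random in both settings.

Fix a level $i<d$. Put $Y=L_i(o_{i+1})$, $Z=L_i(o_i)$ and $H=H_i$. On $(x,y,z)$, form the pair
$$S_0\otimes Y\otimes Z+\frac1d\big(S_1\otimes H\otimes Z+S_2\otimes Y\otimes H+S_3\otimes H\otimes H\big).\tag{3}$$
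Its partner has the same form, with $S_j'$ in place of $S_j$ and with $Y=L_{i+1}(o_{i+1})$, $Z=L_{i+1}(o_i)$ and $H=H_{i+1}$. We will modify (3) into a nonnegative pair consistent with $c$, and its partner into a nonnegative pair consistent with $c'$. Every modification preserves $\approx$.

Fix $x$ and one of the four measures. On $(y,z)$ it has the form
$$\alpha_0\,Y\otimes Z+\alpha_1\,H\otimes Z+\alpha_2\,Y\otimes H+\alpha_3\,H\otimes H,$$
with nonnegative coefficients $\alpha_0=O(1)$ and $\alpha_1,\alpha_2,\alpha_3=O(1/d)$. Use Lemma 3 to replace $Y$ by $\hat Y+E$ and $Z$ by $\hat Z+E'$, as specified in Table 2. If a factor is kept, its correction term is zero.

| Measure | $\hat Y$ | $\hat Z$ |
|---|---|---|
| Positive part of (3) | $L_i(o_i)$ | $L_i(q_*)$ |
| Negative part of (3) | $L_i(q_*)$ | kept: $L_i(o_i)$ |
| Positive part of the partner | $L_{i+1}(q_*)$ | $L_{i+1}(o_{i+1})$ |
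| Negative part of the partner | kept: $L_{i+1}(o_{i+1})$ | $L_{i+1}(q_*)$ if $x=1^5$; otherwise kept |

Table 2: The replacements. "Positive" and "negative" refer to the label.

Every $\hat Y$ and $\hat Z$ is nonnegative. The measure becomes
$$\begin{aligned}&\alpha_0\,\hat Y\otimes\hat Z+(\alpha_1H+\alpha_0E)\otimes\hat Z+\hat Y\otimes(\alpha_2H+\alpha_0E')\\&\qquad+\big(\alpha_3\,H\otimes H+\alpha_1\,H\otimes E'+\alpha_2\,E\otimes H+\alpha_0\,E\otimes E'\big).\end{aligned}\tag{4}$$
We check, row by row, that the four summands are nonnegative and that the labels are right. Recall that $\gamma=o(\theta^3/d)$.

1. *Positive part of (3).* It vanishes unless $|x|\in B$. There $\alpha_1,\alpha_2,\alpha_3=\Omega(\theta^2/d)$, which dominates all corrections. Its mass on $F(z)=0$ is $O(e^{-d/2})$. Delete that mass, so that $c=1$ on what remains.

2. *Negative part of (3).* Here $E'=0$, so it suffices that $\alpha_1\ge\gamma\alpha_0$ and $\alpha_3\ge\gamma\alpha_2$. Off $B$ this follows from Lemma 2(b). On $B$ we have $\alpha_2=\alpha_3=0$, and $\alpha_0=0$ except at $1^5$, where $\alpha_1=\theta^3/d$. On $B$ the only $z$-factor is $L_i(o_i)$, so $F(z)=0$. Thus $c=0$ throughout.

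3. *Positive part of the partner.* The argument of case 1 applies, with $A$ and $y$ in place of $B$ and $z$.

4. *Negative part of the partner.* A replacement occurs only at $1^5$, where $E=0$, $\alpha_1=\alpha_3=0$ and $\alpha_2=\theta^3/d\ge\gamma\alpha_0$. On all of $A$ we have $\alpha_1=\alpha_3=0$, so the only $y$-factor is $L_{i+1}(o_{i+1})$. Thus $c'=0$ throughout.

Now sum over $i=0,\dots,d-1$ and normalize. The two total masses are $2d+O(1)$. They differ by $2^{-\Omega(d)}$, because taking partners and applying noise both preserve total mass. We obtain a distribution $\mathbf D$ labeled by $c$ and a distribution $\mathbf D'$ labeled by $c'$.

Give the first setting the rates $(\nu_0+t-2\nu_0t,\ 0)$ and the second the rates $(\nu_0,\ s/(1+s))$. These lie in the stated ranges, since $t,s=O(n^{-18/119})$. By Lemma 1(2), the observed laws agreed exactly before the modifications. They are now within total variation distance $2^{-\Omega(d)}$. As $d=\Theta(n^{1/119})$, samples of size $2^{n^{1/120}}$ from the two settings are within distance $o(1)$.

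Finally, consider the first summand of (4) at $x=1^5$. For $1\le i\le d-1$, each of the distributions
$$\mathbf 1_{1^5}\otimes M_i(o_i)\otimes M_i(q_*)\qquad\text{and}\qquad\mathbf 1_{1^5}\otimes M_i(q_*)\otimes M_i(o_i)$$
occurs in both $\mathbf D$ and $\mathbf D'$ with weight $(1-O(1/d))/(2d)$, apart from the deleted mass. By Table 2, each has opposite labels in the two settings. So the errors of any hypothesis in the two settings sum to at least $1-O(1/d)$.

No hypothesis can therefore have error at most $1/2-n^{-1/120}$ in both settings. The learner's two success probabilities sum to at most $1+o(1)$, so one of them is below $2/3$. $\square$

## 7 Combined Noise With Unlimited Data

The two observed laws in Theorem 2 are close but need not be equal. If we insist on equality, the error that can be forced is much smaller, though still positive.

**Theorem 3** *Fix $k\ge2$, and put $\mu=\min(\nu_b,\eta_b)$.*

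1. *If $n\ge2$, $\delta<1/2$ and $\epsilon<\mu^2/10$, then $k$-DNF cannot be PAC learned under combined noise from any number of examples.*
2. *There is a constant $C_k$, independent of $n$, such that finitely many examples suffice whenever $\epsilon>C_k\mu^2$.*

**Proof of part 1:** Let $\theta=\mu/2\le1/4$ and $s^2=2\theta^2/(1+\theta^4)$. On two variables, put
$$P=\theta(\mathbf 1_{01}+\mathbf 1_{10})/Z,\qquad Q=s(\mathbf 1_{00}+\theta^2\mathbf 1_{11})/Z,\qquad Z=2\theta+s(1+\theta^2).$$
This distribution is labeled by the exclusive-or of the two variables. Direct calculation gives $KP=sKQ$ at $00$ and $KQ=sKP$ at the other three points. So the partner is a distribution labeled by their disjunction. Both targets are 2-DNF formulas.

By Lemma 1 with $\nu=0$, the two settings have the same observed law, and all their rates are at most $\mu$. The targets disagree at $11$, where
$$P'(11)\ge\frac{2\theta^2}{(1+\theta)^2Z}\ge Q(11)=\frac{s\theta^2}Z\ge0.4\,\theta^2=\frac{\mu^2}{10}.$$
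Hence every hypothesis fails in one of the two settings. $\square$

For part 2, fix $s,\theta\in(0,1)$. Call a nonzero, nonnegative pair *balanced* for a function $f$ if $KQ=sKP$ where $f=1$, and $KP=sKQ$ where $f=0$. Two operations preserve balance.

- *Fixing a noisy value $b$ of a variable.* Restrict $f$, replace $P$ by $P(b,\cdot)+\theta P(1-b,\cdot)$, and do the same for $Q$.
- *Fixing the true values of variables on which $f$ does not depend.* Restrict $P$ and $Q$ to those values. The equations persist because $K$ is invertible on those variables, so the result is balanced if it is nonzero.

**Lemma 4** *Suppose $(P,Q)$ is labeled by a $k$-DNF $c$ and is balanced for a $k$-DNF $f$. Then $s\le C\theta$, where $C\ge1$ depends only on $k$.*

**Proof:** We grow a decision tree, attaching to each leaf the corresponding restriction of the formula $f$. Let $W$ be the set of variables queried so far. Call a leaf *open* if its formula has at least one term, has no empty term, and has no family of more than $|W|+2k2^{|W|}$ terms on disjoint variables. While there is an open leaf, expand it by querying all the variables of a maximal disjoint family.

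An expansion reduces the width, so each path has at most $k$ expansions. The number of children in the $j$th expansion is bounded in terms of $j$ and $k$. So the possible histories of the tree's shape form a finitely branching tree with no infinite path. By König's lemma, the final $|W|$ is bounded in terms of $k$ alone.

Next we build an assignment $u$ to a set $U$ of variables outside $W$, starting from $U=\emptyset$. Suppose that some assignment $w$ to $W$ has both positive and negative mass consistent with $u$. Choose a positive instance of nonzero mass there, and a term of $c$ that it satisfies. Extend $u$ by that term's literals outside $W$. Then $u$ still has nonzero mass, and $w$ has no negative mass left. After at most $2^{|W|}$ rounds no $w$ has both kinds of mass, and $|U|\le k2^{|W|}$.

From each leaf whose formula has terms, none of them empty, greedily choose a term disjoint from $W\cup U$ and from the earlier choices. This is possible because no leaf is open. Fix the noisy values of all variables outside $W\cup U$ so that the chosen terms hold. Now $f$ depends only on $W$, so we may fix the true values of $U$ to $u$.

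The result is a balanced pair on $W$ with disjoint supports. Let its largest entry be $p$, say $P(w)=p$. Then
$$sp\le sKP(w)\le KQ(w)\le2^{|W|}\theta p.\qquad\square$$

**Proof of Theorem 3, part 2:** Consider two settings with the same observed law. Let the first have pair $(P,Q)$ and rates $(\nu,\eta)$. Let the second have target $f$ and rates $(\nu',\eta')$, with $\nu'\le\nu$. We claim that $f$ has error $O_k(\mu^2)$ in the first setting.

Write $T_\nu=T_{\nu'}T_t$ and $\lambda=(1-2\eta')/(1-2\eta)$. Cancelling $T_{\nu'}$ in (1) gives
$$T_t(P-Q)=\lambda\,(2f-1)\,T_t(P+Q).$$
Hence $\lambda\le1$, and the balance equations for $f$ hold with $s=(1-\lambda)/(1+\lambda)\le2\eta_b$ and $\theta=t/(1-t)\le2\nu_b$. If $s=0$, or $\theta=0$, or $f$ is constant, these equations and the disjoint supports of $P$ and $Q$ show that $f$ has error zero. Otherwise Lemma 4 gives $s\le C\theta$, and so $s\le2C\mu$. We may assume $s\le1/2$, since the claim is trivial when $\mu$ is bounded below.

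Suppose that some restriction of $f$ is a disjunction of $m\ge1$ literals, which we may take to be unnegated. Fixing noisy values gives a balanced pair on $m$ bits for which $K(Q-sP)=a\mathbf 1_{0^m}$ with $a>0$. Inverting $K$ gives
$$(Q-sP)(x)=a(1-\theta^2)^{-m}(-\theta)^{|x|}.$$
Apply $K$ to the inequality $|Q-sP|\le Q+sP$ and evaluate at $0^m$, where $KP=sKQ$. This yields
$$\left(\frac{1+\theta^2}{1-\theta^2}\right)^m\le\frac{1+s^2}{1-s^2}.\tag{5}$$
Since $f$ is not constant, (5) holds with $m=1$, and so $\theta\le s$. In general, (5) gives $m\le2(s/\theta)^2\le2C^2$.

This bounds the sensitivity of $f$. Where $f=1$, at most $k$ single flips change its value. Suppose that $f(x)=0$ and that $S$ single flips change the value. For each such variable, choose a term that its flip satisfies. Each chosen term mentions at most $k-1$ of the other variables. Hence there are at least $S/(2k-1)$ of these variables whose terms mention none of the others. On the subcube that they span at $x$, the function $f$ is a disjunction. Therefore $S\le4kC^2$.

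By Simon's theorem [12], the number of relevant variables of a Boolean function is bounded by a function of its sensitivity. So $f$ depends on $J=O_k(1)$ variables. Fix the true values of all the others. Since $P$ and $Q$ have disjoint supports, balance implies that every point $x$ misclassified by $f$ satisfies
$$(P+Q)(x)\le s\sum_{x'\ne x}\theta^{\mathrm{dist}(x,x')}(P+Q)(x'),$$
where $x'$ ranges over the $J$-dimensional subcube through $x$. Summing over $x$ bounds the error by $s((1+\theta)^J-1)=O_k(\mu^2)$. This proves the claim.

For fixed $n$, the settings form a compact set, on which the observed law and the error of each hypothesis are continuous. Given an observed law, choose a setting that produces it with the least attribute noise rate. By the claim, its target has error below $\epsilon$ in every setting with that law. By compactness, the same is true for all laws in some neighborhood.

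These neighborhoods cover the compact set of observed laws, so the cover has a Lebesgue number $\zeta>0$. The learner estimates the observed law to within $\zeta/3$. It then outputs any hypothesis that has error below $\epsilon$ in all settings whose law is within $\zeta/3$ of the estimate. $\square$

## 8 Closing Thoughts

### 8.1 How far the positive result extends

The theorem of Goldman and Sloan can be extended to $k$-DNF, and it can be extended to classification noise of unknown rate. Theorem 2 shows that for $k\ge12$ it cannot be extended in both ways at once. Theorem 3 shows that arbitrary accuracy is already out of reach for $k=2$.

The comparison with malicious noise is instructive. With polynomially many examples, $k$-DNF can be learned to error proportional to the malicious noise rate [8]. Under the two mildest random processes combined, no fixed positive bounds on the rates permit any constant error below $1/2$ for 12-DNF.

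### 8.2 Open questions

We have not optimized the width 12 or the exponent $1/120$. For $2\le k\le11$, we do not know whether the error of Theorem 3 can be reached with polynomially many examples. The constant $C_k$ comes from a finiteness argument, and its true rate of growth is also open.
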